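\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ks}{\kappa^\star}
\newcommand{\umin}{u_{\min}}
\newcommand{\umax}{u_{\max}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Learnable Share of Per-Round Fairness in AI-RANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AI-enabled Radio Access Networks (AI-RANs) can serve many users with one continuously trained model. Judging fairness over a round of jobs, instead of job by job, brings a gain by Jensen's inequality, but an online learner cannot collect all of it when the jobs are arbitrary. This paper determines how much it can collect. The share that can be promised to every user is exactly the constant in the relaxed triangle inequality for the Bregman divergence of the $\alpha$-fairness function. It is positive and below one half. For proportional fairness it equals $1-(\sqrt\rho-1)^2/(\rho-1-\ln\rho)$, where $\rho$ is the ratio of the largest to the smallest utility. A two-loop algorithm with one backpropagation per slot secures this share for each of $K$ users, up to an error $\mathcal O(1/\sqrt m+(\log K)/T)$ over $T$ rounds of $m$ slots. The share and the order of both error terms are optimal. We also find, for every $K$, the exact share for the users' total fairness. Up to $\mathcal O(1/K)$ it is attained by myopic per-slot training, whereas priorities based on running averages can collect nothing.
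\end{abstract}

\begin{IEEEkeywords}
AI-RAN, Multi-Task Learning, Fairness, Online Learning.
\end{IEEEkeywords}

\section{Introduction}

\textbf{Motivation}. An edge server that trains one model for many users must decide over what period they should be treated equitably. Raptis, Aslan and Iosifidis \cite{raptis} choose the \emph{round}, a session of $m$ jobs, and compare the system with the fairest model of each round. Their case against per-slot fairness rests on Jensen's inequality: the fairness of round-averaged utilities is at least the average fairness of the slots. We call the difference, evaluated at the fairest model, the \emph{Jensen gain}.

The fairest model earns this gain with hindsight. It can favor a user early because it knows that her later jobs will go badly, and an online learner does not know this. Accordingly, the vanishing-regret proof in \cite{raptis} discards a residual term by invoking a restriction on the environment, and some restriction is unavoidable \cite{sisalem}. The guarantee also concerns only a sum over users, so it allows the same user to be underserved in every round.

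\emph{We ask what share of the Jensen gain can be learned on arbitrary jobs, and whether it can be promised to each user separately.}

\textbf{Related Work}. Si Salem et al.\ \cite{sisalem} compare slot and horizon fairness. They prove that horizon-fairness regret cannot vanish in general, and that it does vanish under restricted perturbations. For unrestricted jobs with linear utilities and $\alpha<1$, Sinha et al.\ \cite{sinha} approximate the total fairness within the factor $(1-\alpha)^{-(1-\alpha)}$. That bound does not cover $\alpha\ge1$ or individual users, and it does not improve on steadier jobs. Mannor et al.\ \cite{mps} construct attainable relaxations of targets that are defined in hindsight. Their block strategy is the algorithm behind the upper bound in our Theorem~\ref{th:total}. Recent minimax analyses of online allocation \cite{waterfilling,posterior} concern algorithms that see each request before acting. To our knowledge, the learnable share of the Jensen gain has not been studied.

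Several of our tools are classical. Exponentially averaged priorities come from proportional-fair scheduling \cite{kushner}. Controlling many weighted regrets through one mixture follows \cite{blum}, and our outer update is the Prod rule \cite{prod}. Obtaining a fast rate from a second-moment inequality is also a known principle \cite{koolen}. Our constant is a ratio of areas, in the spirit of the geometric price-of-anarchy proofs of \cite{correa}.

\textbf{Contributions}. We work in the online-within-online (OWO) model of \cite{raptis}, for every $\alpha>0$ and without restricting how the jobs vary. \emph{(i)} We show that each user's regret can be kept below an explicit fraction $\ks\in(1/2,1)$ of her own Jensen gain, up to $\mathcal O(1/\sqrt m+(\log K)/T)$. The same algorithm makes each user's regret vanish when the fluctuations average out over short blocks. Its outer loop learns which users are owed utility, and this is essential, as no such promise is possible in a single round. \emph{(ii)} We prove that $\ks$ is optimal already for two users, and that both error terms are necessary. \emph{(iii)} We determine the optimal fraction for the summed regret of \cite{raptis}, for every $K$.

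\section{System Model and Problem Statement}

\textbf{Model}. There are $K\ge2$ users and $T$ rounds of $m\ge2$ slots. In slot $(t,i)$ the learner picks a model $\theta_{ti}$ from a compact convex Euclidean set $\Theta$ of diameter $D$. It then observes the utility functions $u_{ti}=(u_{tik})_{k\le K}$. Each $u_{tik}$ is concave and differentiable, has gradients of norm at most $G$, and takes values in $I=[\umin,\umax]$, where $0<\umin<\umax$. The sequence is otherwise arbitrary. Put $\Delta=\umax-\umin$ and $\rho=\umax/\umin$.

Fix $\alpha>0$. Let $f(u)=(u^{1-\alpha}-1)/(1-\alpha)$, with $f=\ln$ for $\alpha=1$, and let $F(u)=\sum_kf(u_k)$. On $I$ we have $\ell\le f'\le L$ and $h\le-f''\le H$, where
\[
\ell=\umax^{-\alpha},\quad L=\umin^{-\alpha},\quad h=\alpha\umax^{-\alpha-1},\quad H=\alpha\umin^{-\alpha-1}.
\]
The \emph{fairest model} $\theta_t^\star$ maximizes $F(\frac1m\sum_iu_{ti}(\theta))$ over $\Theta$. As in \cite{raptis}, the learner knows a bound $D^\star\in(0,D]$ on the diameter of $\{\theta_t^\star\}_t$; the choice $D^\star=D$ is always valid. We write $a_{ti}=u_{ti}(\theta_{ti})$ and $b_{ti}=u_{ti}(\theta_t^\star)$, and a bar denotes the average over a round.

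\textbf{Problem Statement}. The regret and the Jensen gain of user $k$ are
\begin{align}
R_k&=\frac1T\sum_{t=1}^T\big[f(\bar b_{tk})-f(\bar a_{tk})\big],\notag\\
J_k&=\frac1T\sum_{t=1}^T\Big[f(\bar b_{tk})-\frac1m\sum_{i=1}^mf(b_{tik})\Big]\ge0.\label{eq:J}
\end{align}
The round-average fairness regret of \cite{raptis} is $\mathcal R_T=\sum_kR_k$, and we put $\mathcal J_T=\sum_kJ_k$. The inequality $R_k\le\kappa J_k$ says that user $k$ receives the per-slot value of the fairest models plus a \emph{share} $1-\kappa$ of her Jensen gain.

We call $\kappa\ge0$ \emph{achievable per user} if, for every $\Theta$ and $G$, some learner (knowing $m$ and $T$) ensures on all sequences that
\[
\max_k\,(R_k-\kappa J_k)\le\epsilon(m,T),
\]
where $\epsilon(m,T)\to0$ as $\min\{m,T\}\to\infty$. We call $\kappa$ \emph{achievable in total} if the same holds for $\mathcal R_T-\kappa\mathcal J_T$. Standard per-slot learning and Jensen's inequality give $\kappa=1$ in total, while $\kappa=0$ means vanishing regret. We seek both thresholds.

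Randomization does not help. If each $\theta_{ti}$ is replaced by its expectation, then by concavity no user's expected regret increases on any fixed sequence. We therefore consider deterministic learners.

Finally, for $1\le B\le m$, cut each round into consecutive blocks of $B$ slots, the last possibly shorter. Define $J_k^B$ by replacing each $b_{tik}$ in \eqref{eq:J} with its block average. Then $0\le J_k^B\le J_k^1=J_k$.

\section{Per-User Fair Learning Mechanism}

We first bound a user's regret by a share of her Jensen gain plus a linear quantity, which we call her debt. We then design two loops that keep all debts small.

\textbf{Problem Transformation}. Let
\[
d(b,c)=f(c)+f'(c)(b-c)-f(b)
\]
be the Bregman divergence of $-f$. Define $\psi(1)=1/2$ and, for $r>1$,
\begin{equation}
\psi(r)=\frac{\max_{1\le y\le r}(1-y^{-\alpha})(r-y)}{\int_1^r(1-y^{-\alpha})\,\mathrm dy},\qquad \ks=\psi(\rho).\label{eq:psi}
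\end{equation}
For $\alpha=1$ this gives $\ks=(\sqrt\rho-1)^2/(\rho-1-\ln\rho)$. All proofs are in the appendix.

\begin{lemma}\label{lem:geo}
The function $\psi$ is continuous on $[1,\infty)$, with $1/2<\psi<1$ and $\psi'>0$ on $(1,\infty)$. For all $a,b,c\in I$,
\begin{equation}
\big(f'(c)-f'(a)\big)(b-a)\le\psi(\umax/c)\,d(b,c).\label{eq:geo}
\end{equation}
Equality holds for $c=\umin$, $b=\umax$ and some $a=a^\circ$ strictly between them.
\end{lemma}

The left side of \eqref{eq:geo} equals $d(b,c)-d(b,a)-d(a,c)$. Hence $1-\ks$ is the largest constant for which the relaxed triangle inequality $(1-\ks)d(b,c)\le d(b,a)+d(a,c)$ holds on $I$. Define
\begin{align*}
\mu&=\inf_{\umin<c\le\umax}\frac{\ks-\psi(\umax/c)}{c-\umin},\\
\beta&=\min\Big\{\frac1{2L\Delta},\ \frac\mu{4L},\ \frac{(1-\ks)h}{8L^2}\Big\}.
\end{align*}
The quotient defining $\mu$ is continuous and positive, and it tends to $\rho\psi'(\rho)/\umin>0$ as $c\downarrow\umin$. So $\beta$ is a positive constant that depends only on $\alpha$ and $I$.

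The next lemma concerns one user and one round, whose indices we omit.

\begin{lemma}\label{lem:debt}
Let $a_i,b_i\in I$ for $i\le m$, and let $\tilde b_i$ be the block averages of $b_i$ for block length $B$. For $\gamma\in(0,1]$ and $z_0\in I$, set $z_i=(1-\gamma)z_{i-1}+\gamma a_i$. Define
\begin{align*}
g&=\frac1m\sum_if'(z_i)(b_i-a_i),\\
J&=f(\bar b)-\frac1m\sum_if(\tilde b_i),\\
Z&=f(\bar b)-f(\bar a)-\ks J.
\end{align*}
Then $Z+\beta Z^2\le g+\varepsilon_{\gamma,B}$, where
\[
\varepsilon_{\gamma,B}=\frac{H\Delta^2}2\Big[\gamma(B-1)+\frac{1-\gamma}{\gamma m}\Big].
\]
\end{lemma}

The quantity $g$ is the \emph{debt}. The spare term $\beta Z^2$ is what yields the rate $1/T$ instead of $1/\sqrt T$. It survives at the critical coefficient $\ks$ because this coefficient is needed only when $\bar a$ is near $\umin$. In that case $J$ is small unless $\bar b$ is far from $\bar a$.

\textbf{Primal-Dual Algorithm}. Algorithm~\ref{alg} tracks each user's utility with averaging rates $2^{-j}$, $0\le j\le n=\lfloor\log_2m\rfloor$. The inner loop runs Online Gradient Ascent (OGA), and its priorities are mixtures of the resulting marginal values $f'(z)$. The outer loop sets the mixture, raising the weight of a pair $(k,j)$ whenever it ends a round with a positive debt. The initial model is learned as in \cite{raptis}.

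\begin{algorithm}[t]
\caption{OWO learning with user debts}\label{alg}
\begin{algorithmic}[1]
\State Pick $x_1\in\Theta$ and set $\eta=D^\star/(LG\sqrt m)$
\State $W_1(k,0)=1$ and $W_1(k,j)=1/n$ for $1\le j\le n$
\For{$t=1$ \textbf{to} $T$}
\State $\pi_t=W_t/\sum_{k,j}W_t(k,j)$, $\theta_{t1}=x_t$, $z^j_{t0k}=\umin$
\For{$i=1$ \textbf{to} $m$}
\State Serve with $\theta_{ti}$ and observe $a_{ti}$
\State $z^j_{tik}=(1-2^{-j})z^j_{t,i-1,k}+2^{-j}a_{tik}$
\State $w_{tik}=\sum_j\pi_t(k,j)f'(z^j_{tik})$
\State $\theta_{t,i+1}=\Pi_\Theta\big(\theta_{ti}+\eta\sum_kw_{tik}\nabla u_{tik}(\theta_{ti})\big)$
\EndFor
\State Compute $\theta_t^\star$ and its utilities $b_{ti}$
\State $g_t(k,j)=\frac1m\sum_if'(z^j_{tik})(b_{tik}-a_{tik})$
\State $W_{t+1}(k,j)=W_t(k,j)\,(1+\beta g_t(k,j))$
\State $x_{t+1}=\frac1t\sum_{\tau\le t}\theta_\tau^\star$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Complexity and Performance Analysis}. A slot costs one weighted backpropagation, one projection $\Pi_\Theta$ and $\mathcal O(K\log m)$ scalar operations. A round ends with the computation of $\theta_t^\star$, which \cite{raptis} also requires, and one forward pass over the round's jobs. Put
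\[
\mathcal E=\frac{LG}{\sqrt m}\Big(D^\star+\frac{D^2}{2D^\star T}\Big).
\]

\begin{theorem}\label{th:upper}
On every sequence, Algorithm~\ref{alg} guarantees for every user $k$ that
\begin{equation}
R_k\le\ks J_k+\mathcal E+\frac{\ln(2K)}{\beta T}.\label{eq:main}
\end{equation}
Simultaneously, for every $2\le B\le m$,
\begin{equation}
R_k\le\ks J_k^B+\frac52H\Delta^2\sqrt{\frac Bm}+\mathcal E+\frac{\ln(2Kn)}{\beta T}.\label{eq:blocks}
\end{equation}
\end{theorem}

By \eqref{eq:blocks}, only slow fluctuations cause lasting regret. For example, if the jobs of each round repeat with a period $B$ that divides $m$, then $J_k^B=0$. For the period $2\sqrt m$ of the ping-pong pattern in \cite{raptis}, every user then has regret $\mathcal O(m^{-1/4}+\ln(2Kn)/T)$.

Each of the three terms in \eqref{eq:main} is necessary, even for affine utilities.

\begin{theorem}\label{th:lower}
Let $K\ge2$.

(i) A coefficient $\kappa$ is achievable per user if and only if $\kappa\ge\ks$.

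(ii) Let $\Theta=[-1,1]$, $G=\Delta/4$ and $m$ be even. For every learner there is a sequence with all $J_k=0$ and
\[
\max_kR_k\ge\frac{\ell\Delta}8\min\Big\{1,\frac{\lfloor\log_2K\rfloor}T\Big\}.
\]

(iii) Let $\Theta$ be a ball of diameter $D\le\Delta/G$ in $\mathbb R^m$. For every learner there is a sequence with $J_k=0$ and $R_k\ge\ell GD/(2\sqrt m)$ for all $k$.
\end{theorem}

For $T=1$, part (ii) shows that no finite coefficient gives a per-user guarantee, however long the round is. Such a guarantee therefore needs the repeated rounds of the OWO model.

For the summed regret, one user's surplus can offset another's loss. Put $d_F(b,c)=\sum_kd(b_k,c_k)$. Let $\kappa_K$ be the least $\kappa\ge0$ such that
\begin{equation}
\nabla F(c)^\top(b-a)\le\kappa\,d_F(b,c)\label{eq:kK}
\end{equation}
for all $a,b,c\in I^K$ with $\nabla F(a)^\top(b-a)\le0$.

\begin{theorem}\label{th:total}
A coefficient $\kappa$ is achievable in total if and only if $\kappa\ge\kappa_K$. Moreover, $1/2\le\kappa_K\le\ks$, and $\ks-\kappa_K=\mathcal O(1/K)$ for fixed $\alpha$ and $I$.
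\end{theorem}

The instances that give the bound $1/2$ have arbitrarily small $GD$. Thus similar tasks and many rounds do not raise the guaranteed share above one half.

\section{Performance Evaluation}

Our evaluation is analytical. We compute the share for concrete parameters and then compare two simple priority rules.

\textbf{Size of the Share}. Table~\ref{tab} evaluates \eqref{eq:psi}. The range $\rho=3.3$ with $\alpha=1$ is the one chosen for the digit-recognition experiment of \cite{raptis}. For concave utilities in that range, about $40\%$ of the gain can be promised to each user, and no more.

\begin{table}[t]
\centering
\caption{The optimal per-user share $1-\ks$}\label{tab}
\begin{tabular}{c|ccccc}
 & $\rho\downarrow1$ & $\rho=2$ & $\rho=3.3$ & $\rho=10$ & $\rho=100$\\\hline
$\alpha=1$ & 0.50 & 0.44 & 0.40 & 0.30 & 0.14\\
$\alpha=2$ & 0.50 & 0.41 & 0.35 & 0.22 & 0.07
\end{tabular}
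\end{table}

\textbf{Myopic and Running-Average Priorities}. Freezing $\pi_t(k,0)=1/K$ turns Algorithm~\ref{alg} into OGA on the per-slot fairness $F(u_{ti}(\theta))/K$. We call this the \emph{myopic rule}. The \emph{running-average rule} is OGA with equal priorities in slot $1$ and priorities $\nabla F(\frac1{i-1}\sum_{l<i}a_{tl})$ in slot $i>1$. It is the follow-the-leader counterpart of the dual update in \cite{raptis,sisalem}. Although it is the rule aimed at per-round fairness, it has the smaller worst-case share.

\begin{proposition}\label{prop}
The myopic rule ensures $\mathcal R_T\le\ks\mathcal J_T+K\mathcal E$ on every sequence. In contrast, let $K=2$, $\alpha=1$, $T=1$ and $\Theta=[0,1]$, and start the running-average rule at $0$ with any step sizes. There are sequences on which its $\mathcal R_1$ and $\mathcal J_1$ tend to the same positive limit as $m\to\infty$.
\end{proposition}

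\section{Conclusions and Future Work}

On arbitrary jobs, exactly the share $1-\ks$ of the Jensen gain can be promised to every user. Carrying debts across rounds delivers this share with optimal error rates in $m$, $T$ and $K$. We have not optimized $\beta$, and we do not claim that the term $\sqrt{B/m}$ in \eqref{eq:blocks} is optimal. Non-concave utilities and an experimental study remain for future work.

\section{Appendix}

We use a standard identity \cite{bregman}, which follows by expanding $d$. If $\bar y=\sum_i\lambda_iy_i$ is a convex combination, then for every $c$,
\begin{equation}
\sum_i\lambda_id(y_i,c)=f(\bar y)-\sum_i\lambda_if(y_i)+d(\bar y,c).\label{eq:id}
\end{equation}

\textbf{Proof of Lemma~\ref{lem:geo}}. Let $q(y)=1-y^{-\alpha}$, and write \eqref{eq:psi} as $\psi=N/A$. The function $q(y)(r-y)$ is strictly concave on $[1,r]$. Its maximizer $y=y(r)\in(1,r)$ solves
\[
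r=y\big(1+(y^\alpha-1)/\alpha\big),
\]
so it is smooth and strictly increasing in $r$. We have $N'(r)=q(y(r))$ and $A'(r)=q(r)$. With $v=y(r)^\alpha$ and $P(v)=(1+(v-1)/\alpha)^{-\alpha}$,
\[
\frac{A'(r)}{N'(r)}=\frac{1-P(v)/v}{1-1/v}=1+\frac{1-P(v)}{v-1}.
\]
The function $P$ is decreasing and strictly convex, with $P(1)=1$ and $P'(1)=-1$. Hence $N'/A'$ increases strictly from $1/2$ and stays below $1$. Since $N(1)=A(1)=0$, the value $\psi(r)$ is the $A'$-weighted mean of $N'/A'$ on $(1,r)$. Therefore $\psi(1+)=1/2$, $1/2<\psi<N'/A'<1$, and $\psi'=(A'/A)(N'/A'-\psi)>0$.

The left side of \eqref{eq:geo} is positive only if $a$ lies strictly between $b$ and $c$. If $c<a<b$, then $d(b,c)=\int_c^b(f'(c)-f'(y))\,\mathrm dy$. Rescaling by $c$ shows that the maximum of the left side over $a$ is $\psi(b/c)d(b,c)$. This gives \eqref{eq:geo} and the equality case.

If $b<a<c$, put $p(y)=f'(y)-f'(c)$, so that $d(b,c)=\int_b^cp$ and the left side is $p(a)(a-b)$. The function $p$ is convex and decreasing, and $p(c)=0$. Its tangent at $a$, of slope $-\sigma$, lies below it and vanishes at a point of $(a,c]$. The triangle under this tangent gives
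\[
d(b,c)\ge\frac{(p(a)+\sigma(a-b))^2}{2\sigma}\ge2p(a)(a-b).
\]
As $\psi\ge1/2$, this proves \eqref{eq:geo}.\hfill$\square$

\textbf{Proof of Lemma~\ref{lem:debt}}. Put $e_i=f'(\bar a)-f'(z_i)$ and $\psi_0=\psi(\umax/\bar a)\le\ks$. By the definition of $d$,
\begin{equation}
f(\bar b)-f(\bar a)+d(\bar b,\bar a)=g+\frac1m\sum_ie_i(b_i-a_i).\label{eq:split}
\end{equation}
We write $b_i-a_i=(b_i-\tilde b_i)+(\tilde b_i-z_i)+(z_i-a_i)$ and bound the three resulting sums.

First, $b_i-\tilde b_i$ sums to zero on each block. If the block starts at $i_0$, then $|e_i-e_{i_0}|\le H\gamma\Delta(i-i_0)$. Hence
\[
\frac1m\sum_ie_i(b_i-\tilde b_i)\le\frac{H\Delta^2}2\gamma(B-1).
\]
Second, \eqref{eq:geo} with $(a,b,c)=(z_i,\tilde b_i,\bar a)$, followed by \eqref{eq:id}, gives
\[
\frac1m\sum_ie_i(\tilde b_i-z_i)\le\psi_0\big(J+d(\bar b,\bar a)\big).
\]
Third, $z_i-a_i=\frac{1-\gamma}\gamma(z_{i-1}-z_i)$. The function $\phi=d(\cdot,\bar a)$ is convex, takes values in $[0,H\Delta^2/2]$ on $I$, and has $\phi'(z_i)=e_i$. So $e_i(z_{i-1}-z_i)\le\phi(z_{i-1})-\phi(z_i)$, and telescoping gives
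\[
\frac1m\sum_ie_i(z_i-a_i)\le\frac{H\Delta^2}2\cdot\frac{1-\gamma}{\gamma m}.
\]
Substituting in \eqref{eq:split} yields $Z+S\le g+\varepsilon_{\gamma,B}$, where
\[
S=(\ks-\psi_0)J+(1-\psi_0)d(\bar b,\bar a).
\]

It remains to show $S\ge\beta Z^2$. Let $\xi=\bar a-\umin$ and $\zeta=|\bar b-\bar a|$. By the definition of $\mu$ and by $-f''\ge h$,
\[
S\ge\mu\xi J+(1-\ks)h\zeta^2/2.
\]
Also $0\le J\le f(\bar b)-f(\umin)\le L(\xi+\zeta)$. Thus $J^2\le L\xi J+(J^2+L^2\zeta^2)/2$, that is, $J^2\le2L\xi J+L^2\zeta^2$. Since $|Z|\le L\zeta+J$,
\[
Z^2\le2L^2\zeta^2+2J^2\le4L\xi J+4L^2\zeta^2.
\]
The choice of $\beta$ now gives $\beta Z^2\le S$.\hfill$\square$

\textbf{Proof of Th.~\ref{th:upper}}. For any vectors $v_i$ and any $\theta\in\Theta$, the iterates $\theta_{i+1}=\Pi_\Theta(\theta_i+\eta v_i)$ satisfy \cite{zinkevich}
\begin{equation}
\sum_iv_i^\top(\theta-\theta_i)\le\frac{\|\theta_1-\theta\|^2}{2\eta}+\frac\eta2\sum_i\|v_i\|^2.\label{eq:oga}
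\end{equation}
Since $|\beta g_t(k,j)|\le\beta L\Delta\le1/2$, all weights remain positive. Also $\sum_kw_{tik}\le L$, so the weighted gradients have norm at most $LG$. Concavity of the utilities and \eqref{eq:oga} give
\begin{align*}
\delta_t&:=\sum_{k,j}\pi_t(k,j)g_t(k,j)=\frac1m\sum_iw_{ti}^\top(b_{ti}-a_{ti})\\
&\le\frac{\|x_t-\theta_t^\star\|^2}{2\eta m}+\frac{\eta L^2G^2}2.
\end{align*}
The distance is at most $D$ for $t=1$. For $t\ge2$ it is at most $D^\star$, because $x_t$ is an average of fairest models. Hence $\sum_t\delta_t\le T\mathcal E$.

The total weight starts at $2K$ and is multiplied by $1+\beta\delta_t\le e^{\beta\delta_t}$ in round $t$. It dominates each single weight, so
\begin{equation}
\sum_t\ln\big(1+\beta g_t(k,j)\big)\le\ln\frac{2K}{W_1(k,j)}+\beta T\mathcal E.\label{eq:pot}
\end{equation}

Fix $k,j,B$, and put $\gamma=2^{-j}$, $\varepsilon=\varepsilon_{\gamma,B}$ and $g_t=g_t(k,j)$. Let $Z_t$ be the quantity of Lemma~\ref{lem:debt} for user $k$ in round $t$. We have $\beta Z_t\le1/2$, and $e^x\le1+x+x^2$ for $x\le1$. By the lemma and $1+\beta g_t\ge1/2$,
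\[
e^{\beta Z_t}\le1+\beta g_t+\beta\varepsilon\le(1+\beta g_t)e^{2\beta\varepsilon}.
\]
Taking logarithms, summing over $t$ and using \eqref{eq:pot}, we obtain
\[
R_k-\ks J_k^B\le2\varepsilon+\mathcal E+\frac1{\beta T}\ln\frac{2K}{W_1(k,j)}.
\]
For $B=1$ and $j=0$ we have $\varepsilon=0$, which gives \eqref{eq:main}. For $B\ge2$, let $M=\sqrt{(B-1)m}\in[1,m]$ and choose $j\le n$ with $2^j\le M<2^{j+1}$. Then
\[
2\varepsilon\le H\Delta^2\frac Mm\Big(\frac M{2^j}+\frac{2^j}M\Big)\le\frac52H\Delta^2\sqrt{\frac Bm}.
\]
As $W_1(k,j)\ge1/n$, this gives \eqref{eq:blocks}.\hfill$\square$

\textbf{Proof of Th.~\ref{th:lower}}. Throughout, $D^\star=D$, and users who are not mentioned have constant utilities.

\emph{(i)} Sufficiency follows from \eqref{eq:main}. For necessity, let $c=\umin$, $a=a^\circ$, $b=\umax$, $\Theta=[0,1]$ and $G=\Delta$. Let $s$ be the reciprocal of a large integer, and take $m$ with $sm$ an integer. In the first $sm$ slots of every round, users 1 and 2 have utilities
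\[
\big(a+\theta(b-a),\ b-s\Delta\theta\big).
\]
Independently across rounds, the remaining slots all have utilities
\begin{align*}
&(a,\ b-\Delta\theta)&&\text{with probability }1-s\ \text{(calm)},\\
&(c,\ b-s\Delta)&&\text{with probability }s\ \text{(shock)}.
\end{align*}
In a calm round, the derivative in $\theta$ of the round's fairness is at most $Ls\Delta-\ell(1-s)\Delta$. In a shock round, it is at least $\ell s(b-a)-Ls^2\Delta$. For small $s$, the fairest model is therefore $0$ in calm rounds and $1$ in shock rounds.

Under the fairest model, the only utility that varies within a round is that of user 1 in a shock round. By \eqref{eq:id}, her Jensen gain there is at most $s\,d(b,c)$. Hence $J_2=0$ and $\E J_1\le s^2d(b,c)$.

Let $\vartheta_t$ be the learner's mean action in the first $sm$ slots of round $t$. It is independent of that round's type. Put $\vartheta=\frac1T\sum_t\E\vartheta_t$. For user 1, the difference $\bar b-\bar a$ equals $-s(b-a)\vartheta_t$ in a calm round and $s(b-a)(1-\vartheta_t)$ in a shock round. For user 2, it is at least $s^2\Delta\vartheta_t$ and $-s^2\Delta$, respectively. Using $f(\bar b)-f(\bar a)\ge f'(\bar b)(\bar b-\bar a)$, we get
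\begin{align*}
\E R_1&\ge s(b-a)\big[sf'(c+s\Delta)(1-\vartheta)-f'(a)\vartheta\big],\\
\E R_2&\ge s^2\Delta\big[(1-s)f'(b)\vartheta-sf'(b-s\Delta)\big].
\end{align*}
Suppose the learner achieves $\kappa$ per user, and let $m,T\to\infty$ with $s$ fixed. Since $J_2=0$, the second bound forces
\[
\limsup\vartheta\le s\lambda_s,\qquad\lambda_s=\frac{f'(b-s\Delta)}{(1-s)f'(b)}.
\]
The first bound is decreasing in $\vartheta$. Dividing it by $s^2$ gives
\[
\kappa\,d(b,c)\ge(b-a)\big[f'(c+s\Delta)(1-s\lambda_s)-f'(a)\lambda_s\big].
\]
As $s\to0$ we have $\lambda_s\to1$, and the right side tends to $\ks d(b,c)$ by Lemma~\ref{lem:geo}. Thus $\kappa\ge\ks$.

\emph{(ii)} Put $\delta=\Delta/4$ and $u_0=\umax-\delta$. Start with $2^{\lfloor\log_2K\rfloor}$ active users. While at least two are active, split them into equal groups labeled $\pm1$, with utilities $u_0\pm\delta\theta$ in the first half of the round. Choose $\sigma\in\{\pm1\}$ whose product with the learner's mean action in that half is nonpositive. In the second half, group $\sigma$ keeps the utility $u_0+\delta\sigma\theta$, and group $-\sigma$ has $u_0-2\delta+\delta\sigma\theta$. All values lie in $I$.

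The round average of group $-\sigma$ does not depend on $\theta$, so $\theta_t^\star=\sigma$. This model gives each user the same utility in all slots, so no Jensen gain arises. Each member of group $\sigma$ has $\bar b-\bar a\ge\delta/2$, and hence regret at least $\ell\Delta/8$ in this round. Keep only that group active. Some user incurs this regret in each of the first $\min\{T,\lfloor\log_2K\rfloor\}$ rounds. In any later rounds all utilities are constant.

\emph{(iii)} We use the standard coordinate construction. Center the ball at $0$ and let $u_0$ be the midpoint of $I$. In slot $i$, every user has utility $u_0+G\sigma_i\theta^{(i)}$, where $\theta^{(i)}$ is the $i$th coordinate and the sign $\sigma_i$ is chosen so that the learner obtains at most $u_0$. The fairest model is $D(\sigma_1,\dots,\sigma_m)/(2\sqrt m)$. It gives $u_0+GD/(2\sqrt m)$ in every slot, and the claim follows.\hfill$\square$

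\textbf{Proof of Th.~\ref{th:total}}. \emph{Bounds on $\kappa_K$.} Summing \eqref{eq:geo} over users and adding $\nabla F(a)^\top(b-a)\le0$ gives $\kappa_K\le\ks$.

Next let $u_0$ be the midpoint of $I$ and $e=(1,-1,0,\dots,0)$. Take $a=u_0\mathbf 1$, $b=a+\epsilon e$ and $c=a-\epsilon e$. Then $\nabla F(a)^\top(b-a)=0$. As $\epsilon\to0$, we have $\nabla F(c)^\top(b-a)\sim2|f''(u_0)|\epsilon^2$ and $d_F(b,c)\sim4|f''(u_0)|\epsilon^2$. Hence $\kappa_K\ge1/2$.

For large $K$, let $(a_1,b_1,c_1)=(a^\circ,\umax,\umin)$ and $\tau=f'(a^\circ)(\umax-a^\circ)/\ell$. For $k\ge2$, let $a_k=\umax$ and $b_k=c_k=\umax-\tau/(K-1)$. Then $\nabla F(a)^\top(b-a)=0$ and $d_F(b,c)=d(\umax,\umin)$. Moreover,
\begin{align*}
\nabla F(c)^\top(b-a)&=(\nabla F(c)-\nabla F(a))^\top(b-a)\\
&\ge\ks d_F(b,c)-H\tau^2/(K-1).
\end{align*}
Thus $\ks-\kappa_K=\mathcal O(1/K)$.

\emph{Sufficiency.} We treat each round separately, with a version of the block strategy of \cite{mps}. Split the round into $N=\lceil\sqrt m\rceil$ nonempty consecutive blocks of lengths $m_j\le N$, and put $\lambda_j=m_j/m$. Let $a^j$, $b^j$ and $v^j$ be the block-average utility vectors of the learner, of $\theta_t^\star$, and of the fairest model of block $j$. Put $g^j=\lambda_j(v^j-a^j)$ and $\bar v=\sum_j\lambda_jv^j$.

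Before block $j$, choose a distribution $\pi^j$ on the users by exponential weights on $g^1,\dots,g^{j-1}$. For $N$ gain vectors in $[-C,C]^K$, this rule ensures
\[
\max_k\sum_jg^j_k\le\sum_j(\pi^j)^\top g^j+C\sqrt{2N\ln K}
\]
by \cite[Th.~2.2]{plg}, and here $C=\Delta N/m$. Within the block, run OGA with the fixed priorities $\pi^j$ and step $D/(G\sqrt{m_j})$. By \eqref{eq:oga}, $(\pi^j)^\top g^j\le GD\sqrt N/m$. Therefore, for every $k$,
\[
\bar v_k-\bar a_k\le\big(GD+\Delta\sqrt{2\ln K}\big)N^{3/2}/m,
\]
and so $F(\bar v)-F(\bar a)\le\mathcal O(m^{-1/4})$.

Mixing the fairest model of block $j$ with $\theta_t^\star$ gives block-average utilities at least $(1-\lambda)v^j+\lambda b^j$, for any $\lambda\in[0,1]$. Since $F$ is increasing, optimality of $v^j$ implies $\nabla F(v^j)^\top(b^j-v^j)\le0$. Let $\mathcal J$ be the round's total Jensen gain. By \eqref{eq:kK}, \eqref{eq:id} and Jensen's inequality within the blocks,
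\begin{align*}
F(\bar b)-F(\bar v)+d_F(\bar b,\bar v)&=\sum_j\lambda_j\nabla F(\bar v)^\top(b^j-v^j)\\
&\le\kappa_K\sum_j\lambda_jd_F(b^j,\bar v)\\
&\le\kappa_K\big(\mathcal J+d_F(\bar b,\bar v)\big).
\end{align*}
As $\kappa_K<1$, we get $F(\bar b)-F(\bar v)\le\kappa_K\mathcal J$. Averaging over rounds gives $\mathcal R_T\le\kappa_K\mathcal J_T+\mathcal O(m^{-1/4})$.

\emph{Necessity.} Let $0\le\kappa<\kappa_K$. Choose $a,b,c\in I^K$ with
\[
\nabla F(a)^\top(b-a)\le0,\qquad\nabla F(c)^\top(b-a)>\kappa\,d_F(b,c).
\]
In particular $a\ne b$. Let $\Theta=[0,1]$. The first $sm$ slots of each round have utility vector $a+\theta(b-a)$. Independently across rounds, the remaining slots all have the constant vector $a$ with probability $1-p$ (calm), and $c$ with probability $p$ (shock). Define $\vartheta_t$ as before.

In a calm round, strong concavity shows that $\theta_t^\star=0$ and that the regret is at least $C_1\vartheta_t^2$, where $C_1=hs^2\|b-a\|^2/2$. The Jensen gain is zero.

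In a shock round, the derivative of the round's fairness is $s\nabla F(c+\mathcal O(s))^\top(b-a)$. Fix a rational $s>0$ so small that this derivative is positive on $[0,1]$ and
\[
Q:=\nabla F(c+s(b-c))^\top(b-a)>\kappa\,d_F(b,c).
\]
Then $\theta_t^\star=1$, the regret is at least $sQ(1-\vartheta_t)$, and the Jensen gain is at most $s\,d_F(b,c)$. Minimizing over $\vartheta_t$, we find
\[
\E[\mathcal R_T-\kappa\mathcal J_T]\ge ps\big(Q-\kappa d_F(b,c)\big)-\frac{p^2s^2Q^2}{4(1-p)C_1}.
\]
For small $p$, this is a positive constant that holds for all $T$ and all $m$ with $sm$ an integer. So $\kappa$ is not achievable.\hfill$\square$

\textbf{Proof of Prop.~\ref{prop}}. For the myopic rule, apply Lemma~\ref{lem:debt} with $\gamma=B=1$ and sum over users. This gives $\mathcal R_T-\ks\mathcal J_T\le\frac KT\sum_t\delta_t\le K\mathcal E$, since the bound on $\delta_t$ holds for any $\pi_t$.

For the running-average rule, let $u_0$ be the midpoint of $I$, fix a small $\epsilon>0$, and set
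\[
z_i=u_0\big(e^{\epsilon\sin(2\pi i/m)},\,e^{-\epsilon\sin(2\pi i/m)}\big),\quad0\le i\le m.
\]
Put $a_i=z_{i-1}+i(z_i-z_{i-1})$, so that $z_i$ is the mean of $a_1,\dots,a_i$. Put $b_i=z_{i-1}+\tau_i\mathbf 1$, with $\tau_i$ chosen so that $\nabla F(z_{i-1})^\top(b_i-a_i)=0$. Since $F(z_i)=2\ln u_0$ for all $i$, Taylor's theorem gives $\nabla F(z_{i-1})^\top(z_i-z_{i-1})=\mathcal O(m^{-2})$. Hence $\tau_i=\mathcal O(1/m)$ uniformly in $i$, and $a_i,b_i\in I^2$ for small $\epsilon$ and large $m$.

Use the utilities $a_i+\theta(b_i-a_i)$. By induction, the priorities in slot $i$ are proportional to $\nabla F(z_{i-1})$, the weighted gradient is zero, and the model stays at $0$. Thus $\bar a=z_m=u_0\mathbf 1$. On the other hand, $\bar b\to\nu u_0\mathbf 1$ with $\nu=\int_0^1e^{\epsilon\sin2\pi y}\,\mathrm dy>1$, so the fairest model is $1$ for large $m$. Finally, $\frac1m\sum_iF(b_i)\to2\ln u_0$. Therefore both $\mathcal R_1$ and $\mathcal J_1$ tend to $2\ln\nu>0$.\hfill$\square$

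\end{document}
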